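# Locating Facilities with Insufficient Capacity on Networks: A Dichotomy for Dominant Strategies and Asymptotically Optimal Ex Post Truthful Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic mechanisms that place $m$ capacitated facilities on a network when the total capacity is smaller than the number $n$ of agents. The agents then compete for service in a First-Come-First-Served (FCFS) game. Incentive constraints are required to hold for every priority order among agents who share a position.

On the line, with ties resolved from left to right, a mechanism is dominant strategy incentive compatible (DIC) if and only if its units of capacity, once sorted, are placed by generalized medians. This holds for any number of facilities and any capacities.

For equal capacities $k\ge2$ and $n\ge(m+2)k$, the line is the only network on which the approximation ratio of DIC mechanisms can tend to $1$. The same is true for the dominant strategy form of absolute truthfulness.

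In contrast, every network admits anonymous, ex post truthful and Equilibrium Stable mechanisms whose ratio tends to $1$ as $(n-mk)/k$ grows. For $k\ge 2$, $n\ge2mk$ and $n/k$ large, the best ex post truthful ratio on any fixed network is $1+\Theta(k/n)$.

**Keywords:** Facility Location, Mechanism Design, Networks, Stable Matching

## 1 Introduction

The $m$-Capacitated Facility Location Problem asks where to open $m$ facilities, each able to serve a limited number of agents. Hospitals, schools and relief centres are typical examples. They are usually placed on a road network, and often they cannot serve everyone. When the agents report their own positions, the planner needs a mechanism that rewards honest reports and loses little Social Welfare. The loss is measured by the approximation ratio [16].

Aziz, Chan, Lee and Parkes [3] modelled scarce capacity as a two-stage game. The mechanism places a facility, and the agents then compete for it, with closer agents served first. For one facility on a line, they proved that the DIC mechanisms are the generalized medians. The case of several facilities was left open.

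Auricchio, Clough and Zhang [1] took up that case. They introduced *absolute truthfulness*, under which a lie is evaluated against fixed second-stage strategies of the other agents. They also introduced *Equilibrium Stable* (ES) mechanisms, whose welfare is the same in all equilibria. On the line, for $n\ge2mk$, they found percentile mechanisms with both properties and ratio below $1+\frac1{2m-1}$. They proposed general graphs as the next problem.

Two questions remain. First, agents see the facilities before choosing one, so a lie changes what the others do. Which mechanisms are truthful once this reaction is taken into account? Second, can the ratio tend to $1$ on any network other than the line?

### Our Contribution

We answer both questions for deterministic mechanisms whose incentive guarantees hold for every priority order among agents at the same position.

**The line.** With ties resolved from left to right, a mechanism is DIC if and only if its sorted units of capacity are generalized medians (Theorem 1). This extends the characterization of [3] to any number of facilities with any capacities. The main step shows that the FCFS equilibrium is computed by a sequence of median operations, which makes it monotone. For equal capacities and all $n>mk$, DIC mechanisms reach ratio $1+O(\log m/m)$ (Theorem 2).

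**All other networks.** Let the capacities equal $k\ge2$ and let $n\ge(m+2)k$. On every network that is not a path, every DIC mechanism has ratio at least $1+c$, where $c>0$ depends only on the network (Theorem 3). The same bound holds for the dominant strategy form of absolute truthfulness. On a cycle, only dictators and fixed facilities survive, and the ratio is at least $2$ (Theorem 4).

**Ex post truthfulness.** The obstruction disappears if truth-telling only has to be a best response when few others lie. For equal capacities $k$ and every fixed network, we give an anonymous ES mechanism that tolerates $t$ liars. Its ratio is $1+O\big(\frac{k+t}{n-mk}\big)$ once this fraction is small. For $t=1$, $k\ge2$ and $n\ge2mk$, the resulting order $k/n$ is optimal (Theorem 7). So the ratio tends to $1$ even when $m$ is fixed, which DIC mechanisms with $k\ge2$ cannot achieve even on the line.

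The mechanism uses scarcity to verify reports. It opens capacity in a region only when the true residents would fill it even if some reports were false. In the Manhattan square, with ties broken from left to right, the same method gives the optimal order $\sqrt{k/n}$ in the same range of parameters (Theorem 8).

### Related Work

Generalized medians go back to Moulin [14] and Border and Jordan [6], and percentile mechanisms to Sui, Boutilier and Sandholm [18]. For one uncapacitated facility, Schummer and Vohra [17] showed that trees admit median-like rules, whereas onto strategyproof rules on a cycle are dictatorial. In our problem the obstruction appears already on trees, and no onto assumption is needed.

Capacitated mechanisms that also assign the agents were introduced in [4]. The FCFS model is studied in [1, 3] and, with a Bayesian prior, in [2]. Mechanisms that restrict which facility a liar may use appear in [10, 15]. In our model the designer has no such power, and the competing agents play this role. Facility location with a limited number of liars is studied in [12], without capacities.

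Stable matchings with aligned preferences are computed greedily [9], and their structure on the line is analysed in [8]. Our median operations are related to the removal of shortest intervals in coarsening models [7] and to sieves in signal processing [5]. Section 4 borrows the ultrafilter argument of [13] and the Borsuk–Ulam construction from Greene's proof of Kneser's conjecture [11].

## 2 Setting Statement

A *network* $X$ is a finite connected graph with positive edge lengths. Agents and facilities may lie anywhere on the edges. The shortest-path metric $d$ is scaled to have diameter $1$, so a path is the line $[0,1]$. We write $B(z,\rho)$ for a closed ball.

There are $n$ agents at positions $\vec x\in X^n$ and $m$ facilities with capacities $k_1,\dots,k_m$, where $K=\sum_jk_j<n$. A unit of capacity is a *slot*. A mechanism is a map $M:X^n\to X^m$ from reports $\vec r$ to facility positions $\vec y$. All statements about approximation ratios assume $k_1=\dots=k_m=k$.

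### 2.1 The First-Come-First-Served Game

Each agent selects a facility. Facility $j$ ranks the agents by their true distance from $y_j$ and serves the $k_j$ highest-ranked agents who selected it. An agent served at distance $\delta$ has utility $1-\delta$, and an unserved agent has utility $0$.

Agents at the same point are ranked by a priority order $\pi$. Other ties are broken by a rule that depends only on $y_j$, $\vec x$ and $\pi$. Matching agents to slots greedily by distance gives a pure Nash Equilibrium [1, Theorem 1].

A *convention* consists of a tie-breaking rule and a choice of one pure equilibrium in each game. We write $u_i(\vec x,\vec y)$ for the resulting utility. Unless a convention is named, our results hold for all of them. Every pure equilibrium has the following property.

**(S)** If $d(x_i,y_j)<1$ and facility $j$ is not filled by agents whom it ranks above $i$, then $i$ is served within distance $d(x_i,y_j)$.

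### 2.2 Truthfulness and Efficiency

**Definition 1.** A mechanism is *$t$-truthful* if
$$u_i\big(\vec x,M(x_i,\vec r_{-i})\big)\ge u_i\big(\vec x,M(\vec r)\big)$$
for all $\pi,\vec x,i$ and all $\vec r$ in which at most $t-1$ agents other than $i$ lie. It is *ex post truthful* if it is $1$-truthful, and *DIC* if it is $n$-truthful.

DIC is the notion of [3]. The quantifier over $\pi$ means that the designer cannot rely on the order in which agents from the same point arrive.

**Definition 2.** A mechanism is *absolutely DIC* if, for all $\pi,\vec x,i,\vec r_{-i}$ and all fixed facility choices of the other agents, reporting $x_i$ maximizes the utility that $i$ obtains from her best choice of facility.

Absolute truthfulness in [1] asks this only for $\vec r_{-i}=\vec x_{-i}$ and a fixed $\pi$. For $m=1$ it is therefore implied by ex post truthfulness.

The Social Welfare $SW$ is the sum of the utilities. A mechanism is *ES* if, under truthful reports, all pure equilibria have the same $SW$. Let $SW_{opt}(\vec x)$ be the supremum of $SW$ over placements and equilibria. The approximation ratio $ar(M)$ is the supremum of $SW_{opt}/SW$ over $\vec x$ and $\pi$.

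Clearly $SW_{opt}\le mk$, and we call $mk-SW$ the *loss*. If at least $mk+(q-1)(k-1)$ agents occupy $q$ points, they contain $m$ disjoint groups of $k$ co-located agents. In that case $SW_{opt}=mk$.

### 2.3 A Test for Dominant Strategies

The *capacity measure* of a placement is $C=\sum_jk_j\delta_{y_j}$. Fix an agent $i$ and the other reports, and let $C_z$ be the capacity measure when $i$ reports $z$. For $w\ne z$, set
$$W(z,w,\rho)=\{p\in B(z,\rho): d(p,z)\le d(p,w)\},$$
and define $W^\circ(z,w,\rho)$ in the same way with a strict inequality.

**Lemma 1.** *If $M$ is DIC, then for all $z,z'$,*
$$C_{z'}\big(W^\circ(z,w,\rho)\big)\le C_z\big(W(z,w,\rho)\big),\qquad C_{z'}\big(B(z,\rho)\big)\le C_z\big(B(z,\rho)\big)\quad\text{if }\rho<1 .$$
*If $M$ is absolutely DIC, the same inequalities hold for each measure $k_j\delta_{y_j}$ separately.*

*Proof.* For the second inequality, read $W=W^\circ=B(z,\rho)$, and read "at $w$" as "at $z$ with lower priority than $i$". In both cases, all points of $W^\circ$ are at distance less than $1$ from $z$.

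Let $M$ be DIC, and suppose $C_{z'}(W^\circ)>q:=C_z(W)$. Put $i$ at $z$ together with $q$ agents of higher priority. Put the other $n-1-q\ge K-q$ agents at $w$. Facilities in $W^\circ$ rank only $q$ agents above $i$. By (S), reporting $z'$ gives her positive utility from a slot within distance $\rho$.

The truthful report must do as well. By (S), the $q$ agents ahead of her are then also served within distance $\rho$. One of these $q+1$ slots lies outside $W$, which is impossible for a ball. Otherwise that slot is strictly closer to $w$, so all agents at $w$ are served. This makes more than $K$ served agents, a contradiction.

Now let $M$ be absolutely DIC. Suppose facility $j$ lies in $W^\circ$ under $z'$ and outside $W$ under $z$. Put $K-k_j$ agents at $z$ ahead of $i$, and let $k_l$ of them select facility $l$ for each $l\ne j$. Put the remaining agents, at least $k_j$ of them, at $w$, and let them select $j$. Only facility $j$ can serve $i$. After the lie it serves her within distance $\rho$. Under the truth it is farther than $\rho$ or is filled from $w$. So the lie is profitable. ∎

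Call a map from reports to finitely supported measures *admissible* if its total mass is constant and it satisfies the inequalities of Lemma 1.

Call $T$ a *test set for $z$* if one of the following holds:

- $T$ is a ball about $z$ of radius less than $1$.
- There are a radius $\rho$ and points $w_\eta$ such that $T\subseteq W^\circ(z,w_\eta,\rho)$ and the sets $W(z,w_\eta,\rho)$ decrease to $T$ as $\eta\downarrow0$.

Passing to the limit, every admissible map satisfies
$$C_{z'}(T)\le C_z(T)\quad\text{for every test set $T$ for $z$.}\tag{1}$$
In particular, a set that is a test set for both $z$ and $z'$ has the same mass under $C_z$ and $C_{z'}$.

## 3 Dominant Strategy Mechanisms on the Line

Let $X=[0,1]$. The *leftmost convention* processes the pairs of points $p\le q$ by increasing length $q-p$, and pairs of equal length from left to right. At each pair, it matches as many waiting agents at one point as possible to free slots at the other. Agents at the same point are served in priority order. The result is an equilibrium for the rule in which a facility prefers the left one of two equidistant positions.

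We first show that moving capacity away from an agent never helps her, although the others react.

**Lemma 2.** *Use the leftmost convention and let $z=x_i$. Suppose two placements satisfy $C'([0,a])\le C([0,a])$ for $a\ge z$ and $C'([0,a])\ge C([0,a])$ for $a<z$. Then the utility of $i$ under $C'$ is at most her utility under $C$.*

*Proof.* Run the two procedures in parallel, over all pairs of points that carry an agent or a slot in either placement. In the first, let $H(a)$ be the number of free slots minus the number of waiting agents in $(-\infty,a]$. Define $H'$ likewise in the second.

Pairs of length zero do not change $H$. After they are processed, no point carries both a free slot and a waiting agent.

We claim that processing a pair $p<q$ leaves $H$ unchanged outside $[p,q)$ and performs
$$H(a)\ \leftarrow\ \operatorname{med}\{H(p^-),H(a),H(q)\},\qquad a\in[p,q).\tag{2}$$
Indeed, all other pairs inside $[p,q]$ have already been processed. If this step matches nobody, then $[p,q]$ contains only waiting agents or only free slots. So $H$ is monotone there, and (2) changes nothing. Otherwise nothing remains strictly between $p$ and $q$, and $H$ has a flat peak or valley on $[p,q)$. The step moves it to the nearer of the two neighbouring values, which is (2).

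Next we show that, as long as $i$ is waiting in the first procedure,
$$H'\le H\ \text{ on }[z,\infty),\qquad H'\ge H\ \text{ on }(-\infty,z).\tag{3}$$
This holds initially. It implies $H'(z^-)-H'(z)\ge H(z^-)-H(z)$. So at least as many agents wait at $z$ in the second procedure, and $i$ is among them.

Suppose that (3) holds before the step $(p,q)$, and that $i$ is still waiting in the first procedure after it.

- If $z\notin[p,q]$, then (3) is preserved because the median is monotone.
- If $p<z<q$, agents wait at $z$ in both procedures, so neither matches anyone.
- If $p=z$, no free slot of the first procedure remains in $[z,q]$ after the step, and the step can only raise $H$. Hence, for $a\in[z,q)$,
$$H_{new}(a)\ge\max\{H(a),H(q)\}\ge\max\{H'(a),H'(q)\}\ge H'_{new}(a).$$
- If $q=z$, then symmetrically, for $a\in[p,z)$,
$$H_{new}(a)\le\min\{H(p^-),H(a)\}\le\min\{H'(p^-),H'(a)\}\le H'_{new}(a).$$

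So $i$ is served in the first procedure no later than in the second, and therefore at no greater distance. ∎

A *generalized median* is a function of the form
$$\vec r\ \mapsto\ \min_{S\subseteq[n]}\max\Big\{b_S,\ \max_{l\in S}r_l\Big\},\qquad b_S\in[0,1].$$

**Theorem 1.** *Let $X=[0,1]$ and let the capacities be arbitrary, with $K<n$. Under the leftmost convention, $M$ is DIC if and only if, for every $s\le K$, the position $\sigma_s$ of the $s$-th slot from the left is a generalized median. The condition is necessary under every convention. If $M$ is absolutely DIC, then each $y_j$ is a generalized median.*

*Proof.* Suppose each $\sigma_s$ is a generalized median. Then the following holds:

**(M)** For each $a<1$, $C([0,a])$ is a nondecreasing function $\varphi_a$ of the set $S_a=\{l:r_l\le a\}$.

A lie by $i$ can only shrink $S_a$ when $a\ge x_i$, and can only enlarge it when $a<x_i$. By Lemma 2, $M$ is DIC.

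Conversely, take any admissible map. We first show that $z\mapsto C_z(\{p\})$ is locally constant on $[0,1]\setminus\{p\}$. By symmetry, assume $z<p$.

An interval $[a,b]\ni z$ with $z-a\le b-z$ and $2a>z$ is a test set for $z$: take $w_\eta=2a-z-\eta$ and $\rho=b-z$. If $z>0$, fix $a$ slightly below $z$. For $z'$ near $z$ and $b\le p$ near $p$, the interval $[a,b]$ is a test set for both $z$ and $z'$. Comparing $b=p$ with $b\uparrow p$ gives $C_z(\{p\})=C_{z'}(\{p\})$. If $z=0$, use $[0,b]$ instead. For $b<1$ it is a ball about both points, and for $b=1$ its mass is the total.

So changing a report from $z$ to $z'$ alters the measure only between $z$ and $z'$, endpoints included. The total is fixed, so $C([0,a])$ depends only on $S_a$. Moving a report from $a$ to the right leaves $[0,a)$ unchanged, and by (1) it cannot increase the mass of the ball $\{a\}$. This proves (M).

Let $b_S$ be the value of $\sigma_s$ when $S$ reports $0$ and the others report $1$. For $a<1$, we have $b_S\le a$ if and only if $\varphi_a(S)\ge s$. By monotonicity, $\sigma_s(\vec r)\le a$ if and only if some $S\subseteq S_a$ has $b_S\le a$. This is the formula of a generalized median. Both necessity statements now follow from Lemma 1. ∎

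Percentile mechanisms satisfy (M), so they are DIC under the leftmost convention. They are also absolutely DIC, by the argument of [1, Theorem 2]: a lie moves each facility away from the liar and cannot improve her rank there.

**Example 1.** Lemma 2 can fail at exact ties if all ties are broken by priority. Put agents $1$ and $3$ at $0.4$ and agent $2$ at $0$, with priority order $1,2,3$. With unit facilities at $0.2$ and $0.55$, agent $3$ is unserved. If the second facility moves to $0.65$, she is served.

**Theorem 2.** *Let $X=[0,1]$.*

1. *For $n>mk$ and the leftmost convention, placing facility $j$ at the $jk$-th smallest report gives loss at most $k(2+\frac12\ln m)$.*
2. *For $n\ge(m+1)k$, every DIC or absolutely DIC mechanism has $ar(M)\ge\frac{mk}{mk-(k-1)/2}$.*

*Proof.* (1) An interval with $q$ facilities contains more than $(q-1)k$ agents, so $H(b)-H(a)\le k$ for $a<b$. Each step that changes $H$ merges a constant piece into a neighbouring one, so this bound is preserved.

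Once all pairs of length at most $\tau$ are processed, the waiting agents separate the free slots into runs. Each run has at most $k$ slots, and different runs are more than $2\tau$ apart. The loss is therefore at most
$$\int_0^1\min\Big\{mk,\ k+\frac{k}{2\tau}\Big\}\,d\tau\le k\Big(2+\frac12\ln m\Big).$$

(2) By Theorem 1, the position $\sigma$ of the leftmost facility is continuous. If $\sigma(0,\dots,0)\ge\frac12$ or $\sigma(1,\dots,1)\le\frac12$, that profile has loss at least $k/2$. Otherwise, slide the agents from $0$ to $1$ one at a time. At some moment $\sigma=\frac12$ while at least $n-1$ agents are at the endpoints, so the loss is at least $(k-1)/2$. In all these profiles $SW_{opt}=mk$. ∎

The bound in (2) equals the ratio that [1, Theorems 9 and 10] give for the best ES percentile mechanism when $n\ge2mk$.

## 4 Dominant Strategy Mechanisms Beyond the Line

**Theorem 3.** *Let $X$ be a network that is not a path. There is $c(X)>0$ such that, for all $m\ge1$, $k\ge2$ and $n\ge(m+2)k$, every mechanism that is DIC or absolutely DIC has $ar(M)\ge1+c(X)$.*

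Such a network is either a cycle or has a vertex of degree at least three. We treat the two cases in turn.

### 4.1 The Cycle

**Theorem 4.** *On a cycle, every DIC or absolutely DIC mechanism has capacity measure $g+\sum_i\omega_i\delta_{r_i}$, for a fixed measure $g$ and fixed weights $\omega_i\ge0$. If $k\ge2$ and $n\ge(m+1)k$, then $ar(M)\ge2$.*

*Proof.* For the first statement it suffices to treat an admissible map, summing over the facilities in the absolutely DIC case. Write $\bar p$ for the antipode of $p$.

A closed arc of length less than $1$ that contains $z$ is a test set for $z$. To see this, let $\rho$ be the distance to its farther end, and put $w_\eta$ just beyond the reflection of $z$ in its nearer end. As on the line, it follows that $z\mapsto C_z(\{p\})$ is locally constant for $z\notin\{p,\bar p\}$.

Now let $z=\bar p$ and let $z'$ be near $z$. Let $I$ be the short arc between them and $\bar I\ni p$ its antipodal arc. Take $z'$ so close that $C_z(\bar I)=C_z(\{p\})$. The two measures agree outside $I\cup\bar I$ and give $I$ the same mass, so $C_{z'}(\bar I)=C_z(\{p\})$. Applying (1) to $B(z,\rho)$ with $\rho\uparrow1$ gives $C_{z'}(\{p\})\ge C_z(\{p\})$. Hence equality holds.

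Thus $C_z(\{p\})$ is constant on the connected set $X\setminus\{p\}$. It follows that $C_z-C_{z'}=\omega_i(\delta_z-\delta_{z'})$. Comparing through a third report shows that $\omega_i$ does not depend on $z$ and $z'$.

If another agent $l$ changes her report from $a$ to $a'$, then
$$\big(\omega_i(a)-\omega_i(a')\big)(\delta_z-\delta_{z'})=\big(\omega_l(z)-\omega_l(z')\big)(\delta_a-\delta_{a'}).$$
Taking $z\notin\{z',a,a'\}$ shows that $\omega_i$ is constant. This gives the formula. Taking distinct reports outside the support of $g$ shows that $g\ge0$ and that each $\omega_i$ is a sum of capacities.

For the ratio, let $D=\{i:\omega_i>0\}$ and $\Omega=\sum_i\omega_i$, so that $|D|\le\Omega/k$. Put $D$ at $z$ and all other agents at $\bar z$. Then $SW_{opt}=mk$. The members of $D$ are served at $z$, so
$$SW\le|D|+\sum_pg(\{p\})\big(1-d(p,\bar z)\big).$$
Averaged over $z$, this is at most $\Omega/k+(mk-\Omega)/2\le mk/2$. ∎

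### 4.2 Networks with a Branching Vertex

Let $v$ have degree at least three. Choose $R>0$ such that $B(v,10R)$ is isometric to a star with legs of length $10R$. Write $(a,h)$ for the point at depth $h$ on leg $a$. Let $Y$ be the set of points of depth less than $R$. In this subsection all reports lie in $Y$. A *tail* is a set $\{(a,h):\beta\le h<R\}$ with $\beta>0$.

**Lemma 3.** *For an admissible map, $C_z$ and $C_{z'}$ agree on $Y\setminus[z,z']$ and give the same mass to the segment $[z,z']$. The mass of a tail is a nondecreasing function of the set of agents who report in it.*

*Proof.* For $0\le\beta\le R$, let $E(b,\beta)$ be the part of leg $b$ deeper than $\beta$. If $z\in Y\setminus E(b,\beta)$ and $\rho\le5R$, then $B(z,\rho)\setminus E(b,\beta)$ is a test set for $z$. Indeed, put $w_\eta$ on leg $b$ just beyond the reflection of $z$ in $(b,\beta)$.

First consider a short move, from $z=(a,h)$ to $z'=(a,h+\delta)$, where $h\ge0$ and $0<\delta\le R/2$. Let $\nu=C_{z'}-C_z$. For $\delta\le\rho\le4R$, the set
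$$V_\rho=B(z,\rho)\setminus E(a,h+\delta)=B(z',\rho+\delta)\setminus E(a,h+\delta)$$
is a test set for both points, so $\nu(V_\rho)=0$.

Let $A_\gamma$ be the part of leg $a$ with depth in $(h+\delta,\gamma]$. We have
$$B(z,\rho)=V_\rho\cup A_{h+\rho},\qquad B(z',\rho+\delta)=V_\rho\cup A_{h+\rho+2\delta}.$$
By (1), $\nu(A_{h+\rho})\le0\le\nu(A_{h+\rho+2\delta})$. Hence $\nu(A_\gamma)=0$ for $h+3\delta\le\gamma\le h+4R$.

In particular, $\nu$ gives mass zero to both $B(z,2R)$ and $B(z',2R+\delta)$. For $b\ne a$, these balls meet $E(b,\beta)$ in the same set. Removing that set from each ball and applying (1) shows that it also has mass zero.

Varying $\rho$, $\gamma$ and $\beta$, we see that $\nu$ has no atom in $Y\setminus B(z,3\delta)$, and that $\nu(B(z,3\delta))=0$. So $C_z(Y)$ is locally constant on $Y$, and for $p\in Y$ the mass $C_z(\{p\})$ is locally constant on $Y\setminus\{p\}$. This proves the first statement.

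It follows that the mass of a tail changes only when a report enters or leaves it. Suppose a report leaves from the endpoint $z$ of the tail. Within the tail only the mass at $z$ can change, and by (1) it cannot increase. ∎

In particular, the capacity on a leg within $Y\setminus\{v\}$ depends only on the reports on that leg.

The next lemma exploits a failure of Lemma 2 at a branching vertex. By pushing a facility away, an agent can divert a competitor into a third leg.

**Lemma 4.** *Let $M$ be DIC, $0<h<R/3$, $z=(1,h)$ and $z'=(2,h)$. Suppose $C_z$ has an atom at $o=(3,\gamma)$ with $\gamma>0$. If $C_z$ and $C_{z'}$ differ at a point of $Y$ on leg $2$ that is deeper than $\gamma$, then $C_{z'}(\{z\})<C_z(\{z\})$.*

*Proof.* Suppose not. On $Y$, write $C_{z'}-C_z=P-Q$, where $P$ and $Q$ are nonnegative and have disjoint supports. We call their slots *new* and *old*. By Lemma 3, they are equally many and lie in $[z,z']$, so $\gamma<h$. By assumption, no old slot lies at $z$.

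Let $p$ be the deepest atom of $P+Q$ on leg $2$. By monotonicity of tails, it is new. Choose $\beta>\gamma$ smaller than the depth of $p$ and larger than the depth of every old slot on leg $2$.

The point $e=(2,\frac{\beta-\gamma}2)$ is equidistant from $o$ and $(2,\beta)$. So $e$ is strictly closer to each old slot beyond it than to $o$. Also, every point of $[z,e]$ is strictly closer to $o$ than to $p$.

Put $i$ at $z$ and choose the other true positions as follows.

- Each old slot gets a *guard*. She stands on the slot if it lies in $[z,e]$, and at $e$ otherwise. All guards have depth less than $h$.
- A *rival* stands at $(3,2\gamma+\theta)$, where $\theta<h$ exceeds both $h-2\gamma$ and the depth of every guard.
- Every other slot of $C_z$, except one slot at $o$, gets an *occupant* standing on it. Occupants have the highest priorities.
- The remaining $n-1-K$ agents stand at $z$, with lower priority than $i$.

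Suppose $i$ reports $z$. The occupants are served where they stand, which leaves the old slots and one slot at $o$. The old slots in $[z,e]$ are taken by guards standing on them. The remaining guards are at $e$, and they are as many as the old slots beyond $e$.

If $i$ obtained an old slot beyond $e$, then by (S) these guards would all be served at distance less than $d(e,o)$. They would then use all of those slots, a contradiction. If $i$ obtained the slot at $o$, then the rival and all guards would be served too, and there are not enough slots. So her utility is $0$.

Now suppose $i$ reports $z'$ and still has utility $0$. The occupants in $Y$ are again served where they stand. By (S), each new slot goes to an agent ranked above $i$ there. The rival and the occupants outside $Y$ are farther than $i$ from every point of $[z,z']$, because $2\gamma+\theta>h$ and $R>3h$. So the new slots are held by guards, and every guard holds one.

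A guard served at $p$ strictly prefers $o$, and her distance to $o$ is less than $\gamma+\theta$. The spare slot at $o$ is either empty or held by the rival, an agent at $z$, or an occupant from outside $Y$. Each of these is at distance at least $\gamma+\theta$ from $o$. This contradicts (S). So the lie is profitable and $M$ is not DIC. ∎

*Proof of Theorem 3.* By Theorem 4, we may assume that a branching vertex exists. Set $h=R/13$ and suppose $ar(M)\le1+h/16$.

The *zone* of a point is the ball of radius $h/2$ about it. A slot is *wasted* if it is empty or serves an agent at distance more than $h/2$. If the agents occupy at most three points, then $SW_{opt}=mk$, so the loss is less than $mkh/16$. On every such profile,
$$\text{fewer than } mk/8 \text{ slots are wasted.}\tag{4}$$

**Case 1: $M$ is DIC.** Say that a set $S$ of agents *wins on leg $a$* if the zone of $(a,h)$ contains a facility when $S$ reports $(a,h)$ and nobody else reports on that leg. We claim that this zone then has capacity more than $mk/2$.

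Take $a=3$, and let $\gamma\in[h/2,3h/2]$ be the depth of a facility in the zone. Start with all other agents at $z=(1,4h)$. Move them one at a time to $z'=(2,4h)$, for as long as some agent can be moved without changing the capacity measure on leg $2$, within $Y$, beyond depth $\gamma$. Let $D$ be the set left at $z$.

The zone of $z'$ has the same capacity as at the start, when it held no agents. By (4), that capacity is less than $mk/8$.

Lemma 4 applies to each member of $D$. It still applies after other members change their reports to $v$, since legs $2$ and $3$ are unaffected. By Lemma 3, reporting $v$ and reporting $z'$ leave the same capacity at $z$. So sending the members of $D$ to $v$ one at a time lowers the capacity at $z$ by at least $k$ each time.

With $D$ at $z$, the zone of $z$ therefore has capacity at least $k|D|\ge2|D|$. At least half of it is wasted, so it is less than $mk/4$. The capacity outside the three zones is less than $mk/8$. This proves the claim.

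By the claim and (4), the empty set never wins. Moreover, in every partition $(S_1,S_2,S_3)$ of the agents, with empty parts allowed, exactly one $S_a$ wins on leg $a$.

Hence $S$ wins on one leg if and only if its complement loses on a second, and this holds if and only if $S$ wins on the third. So winning does not depend on the leg.

A minimal winning set is a singleton. Otherwise we could split it in two, and since its complement loses, one of the two parts would win. Thus a single agent attracts more than $mk/2$ slots to her zone. There are at least $k\ge2$ of them, so at least half are wasted. This contradicts (4).

**Case 2: $M$ is absolutely DIC.** Apply Lemma 3 to each facility. Let $F_j^a(S)=1$ if facility $j$ lies in the tail of leg $a$ starting at depth $h/2$ when exactly $S$ reports in that tail, and let $F_j^a(S)=0$ otherwise.

The function $G_j=F_j^1F_j^2$ is nondecreasing. It cannot equal $1$ on two disjoint sets, since facility $j$ cannot lie on two legs at once.

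Choose $p_1,\dots,p_n\in\mathbb R^{m+1}$ such that any $m+1$ of them are linearly independent. For $\xi$ on the unit sphere, let $S(\xi)=\{i:\langle\xi,p_i\rangle>0\}$. The set $U_j=\{\xi:G_j(S(\xi))=1\}$ is open and disjoint from $-U_j$.

The Borsuk–Ulam theorem states that a continuous map from this sphere to $\mathbb R^m$ takes the same value at some antipodal pair. Apply it to $\xi\mapsto(\operatorname{dist}(\xi,U_j^c))_{j\le m}$. We obtain $\xi$ such that neither $\xi$ nor $-\xi$ lies in any $U_j$.

Put $S_1=S(\xi)$ and $S_2=S(-\xi)$, and let $D$ be the set of remaining agents. Then $|D|\le m$, and $G_j(S_1)=G_j(S_2)=0$ for all $j$.

If $F_j^1(S_1)=1$, then $F_j^2(S_1)=0$ and $F_j^3([n]\setminus S_1)=0$. So all slots of facility $j$ are wasted when $S_1$ is at $(2,h)$ and everyone else is at $(3,h)$. By (4), fewer than $m/8$ facilities have $F_j^1(S_1)=1$. Likewise, fewer than $m/8$ have $F_j^2(S_2)=1$.

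Finally, put $S_1$, $S_2$ and $D$ at depth $h$ on legs $1$, $2$ and $3$. More than $3mk/4$ slots lie outside the first two zones, and at most $m\le mk/2$ of them serve $D$. So more than $mk/4$ slots are wasted, which contradicts (4). ∎

## 5 Ex Post Truthful and Equilibrium Stable Mechanisms on Every Network

The manipulations in Section 4 use true positions that are unrelated to the other agents' reports. We now show that when few reports are false, competition for the slots can enforce truthfulness. Theorems 5 and 6 hold in any metric space of diameter $1$.

### 5.1 The Cell Mechanism

A *cell* of radius $\varepsilon<1$ is a set $A\subseteq B(c,\varepsilon)$ such that a facility at the *centre* $c$ ranks every agent in $A$ above every agent outside $A$. Open and closed balls are cells under every convention.

**Mechanism 1 (Cell mechanism).** Fix an integer $t\ge1$ and a partition of $X$ into cells $A_1,\dots,A_N$. Let $n_l$ be the number of reports in $A_l$. For $l=1,\dots,N$ in order, open
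$$q_l=\min\Big\{\Big\lfloor\frac{\max\{n_l-t,0\}}{k}\Big\rfloor,\ m-\sum_{l'<l}q_{l'}\Big\}$$
facilities at the centre of $A_l$.

**Theorem 5.** *Suppose the cells have radius at most $\varepsilon<1$ and $N(k+t-1)\le n-mk$. Then the Cell mechanism opens all $m$ facilities. It is anonymous, $t$-truthful and ES, and $ar(M)\le1/(1-\varepsilon)$. Moreover, if the others are truthful, no coalition of at most $t$ agents has a lie that strictly benefits all its members.*

*Proof.* The floors sum to at least $(n-N(k+t-1))/k\ge m$, so all facilities are opened. Anonymity is clear.

Call an agent a *resident* of the cell containing her true position, and suppose at most $t$ reports are false. We claim that, in every equilibrium, each centre serves exactly the $kq_l$ residents whom it ranks highest.

Let $\mathcal A$ be the set of cells with $q_l>0$ whose slots are not all filled by their own residents. By (S), every resident of a cell in $\mathcal A$ is served. She is served at a centre in $\mathcal A$, since a centre that serves a non-resident belongs to $\mathcal A$.

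Each cell in $\mathcal A$ received at least $kq_l+t$ reports, and at most $t$ reports are false in total. Counting residents gives
$$\sum_{l\in\mathcal A}(kq_l+t)-t\le\sum_{l\in\mathcal A}kq_l ,$$
so $|\mathcal A|\le1$. If $\mathcal A$ had a single cell, at least $kq_l$ of its residents would be served at its centre, contradicting the definition of $\mathcal A$. So $\mathcal A$ is empty, and (S) gives the claim.

It follows that utilities do not depend on the equilibrium, and that $SW\ge mk(1-\varepsilon)$. For fixed true positions, an agent's utility is a nondecreasing function of the number $q_l$ of her own cell.

When she replaces her true report by a lie, the count of her cell does not increase and no other count decreases. So $q_l$ does not increase. This proves $t$-truthfulness.

Finally, suppose all members of a coalition gain. Call the cells where they reside *home cells*. Each home cell gains a facility, so some other cell $A$ loses one. The count of $A$ did not fall, so under the lie the facilities run out at or before $A$. Hence all home cells precede $A$.

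Under the truth $A$ received a facility, so each home cell received its full floor. Therefore the lie raised the count of every home cell. This is impossible, since all the liars reside in home cells. ∎

### 5.2 A Matching Lower Bound

**Theorem 6.** *Let $k\ge2$, $n\ge2mk$ and $G=\lfloor n/k\rfloor$. Suppose $X$ contains pairs $(a_g,b_g)$, for $g=0,\dots,G$, such that $d(a_g,b_g)=\ell>0$ and points of different pairs are at least $6\ell$ apart. Then every ex post truthful mechanism has $ar(M)\ge1+\ell/25$.*

*Proof.* Let $\kappa=\lfloor k/2\rfloor$. Form groups $1,\dots,G$ of $k$ agents each, and divide the remaining agents as evenly as possible between $a_0$ and $b_0$.

Group $g$ is *gathered* if all its members are at $b_g$. It is *split* if $\kappa$ fixed members are at $a_g$ and the others are at $b_g$. It is *hit* if some facility lies within $2\ell$ of $a_g$. At most $m$ groups are hit.

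Fix the other groups. We claim that if $g$ is hit when gathered, then it is hit when split. Move its $\kappa$ members to $a_g$ one at a time, and suppose $g$ was hit before the current move. By reporting $b_g$, the mover restores a facility within $2\ell$ of her. Only the other $k-1$ members can outrank her there, so by (S) she is served within $2\ell$. Her truthful report must do as well, so $g$ is still hit.

Now gather each group independently with probability $\alpha=m/G\le\frac12$, and split it otherwise. By the claim,
$$\Pr[g\text{ is gathered and hit}]\le\alpha\Pr[g\text{ is hit}].$$
So the number $Z$ of groups that are gathered and hit satisfies $\mathbb EZ\le m/2$.

Consider a facility whose slots contribute less than $\kappa\ell$ to the loss. Some occupied point must lie at distance $\delta<\ell/2$ from it. That point supplies more than $k-\kappa$ of its customers, since otherwise the contribution is at least $(k-\kappa)\delta+\kappa(\ell-\delta)\ge\kappa\ell$.

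The point is therefore $b_g$ for a group that is gathered and hit. No two facilities can draw that many customers from one group. So the mechanism has loss at least $\kappa\ell(m-Z)$, whose expectation is at least $\kappa\ell m/2$.

For comparison, place the facilities at the points $b_g$ of $m$ groups, using gathered groups first. If $\Gamma$ groups are gathered, the loss is $\kappa\ell\max\{m-\Gamma,0\}$. Moreover,
$$\mathbb E\max\{m-\Gamma,0\}\le m\,\mathbb E\big[(1-1/m)^{\Gamma}\big]=m(1-1/G)^G\le m/e .$$
Hence, on some profile,
$$SW_{opt}-SW\ge\kappa\ell m\Big(\frac12-\frac1e\Big)\ge\frac{mk\ell}{25},$$
where we used $\kappa\ge k/3$. Since $SW\le mk$, the bound follows. ∎

### 5.3 The Optimal Ratio on Networks

**Theorem 7.** *Let $X$ be a network with vertex set $V$, edge set $E$ and total length $L$. Set*
$$\Lambda=\frac{n-mk}{k+t-1}-|V|-2|E| .$$
*If $2\Lambda>L$, there is an anonymous, $t$-truthful and ES mechanism with*
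$$ar(M)\le1+\frac{L}{2\Lambda-L}.$$
*If $k\ge2$ and $n\ge2mk$, every ex post truthful mechanism has $ar(M)\ge1+\frac{k}{200n}$. In this range, the optimal ex post truthful ratio is therefore $1+\Theta(k/n)$ once $n/k$ is large enough in terms of $X$.*

*Proof.* Let $\varepsilon=L/(2\Lambda)$. Make each vertex a cell of radius zero. Divide the interior of each edge into the least odd number of equal intervals of length at most $2\varepsilon$. Make these intervals alternately open and closed, with the first and last open.

Any path from the midpoint of an interval to a point outside it must reach one of its endpoints. So each interval is an open or closed ball of $X$, and hence a cell. There are at most $|V|+2|E|+L/(2\varepsilon)=\frac{n-mk}{k+t-1}$ cells, and Theorem 5 applies.

For the lower bound, a shortest path of length $1$ is an isometric copy of $[0,1]$. On it take $\ell=1/(8G)$, $a_g=7g\ell$ and $b_g=a_g+\ell$, and apply Theorem 6. ∎

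## 6 A Higher Dimensional Case

Theorems 5 and 6 also apply to the square with the Manhattan metric.

**Theorem 8.** *Let $X=[0,1]^2$ and $d(p,q)=\frac12\|p-q\|_1$. Suppose facilities break distance ties in favour of the smaller first coordinate. For $k\ge2$, $n\ge2mk$ and $n/k$ large enough, the optimal ex post truthful ratio is $1+\Theta(\sqrt{k/n})$. An anonymous ES mechanism attains this order.*

*Proof.* For a positive integer $J$, tile the plane by the diamonds
$$\Big\{p:\ \tfrac{2a}{J}\le p_1+p_2<\tfrac{2a+2}{J},\quad \tfrac{2b}{J}\le p_1-p_2<\tfrac{2b+2}{J}\Big\},\qquad a,b\in\mathbb Z .$$
Each has radius $1/(2J)$, and its centre lies on the grid of mesh $1/J$. A boundary point belongs to the diamond exactly when its first coordinate is smaller than that of the centre.

So a diamond centred in $X$ meets $X$ in a cell. A diamond centred outside $X$ meets it in at most one point, which is a cell of radius zero. There are at most $(J+3)^2$ cells. Theorem 5 with $t=1$ and $J=\lfloor\sqrt{n/(2k)}\rfloor-3$ gives the upper bound.

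For the lower bound, let $q=\lceil\sqrt{G+1}\rceil$. Choose distinct points $a_g$ on the grid of mesh $1/q$ in $[0,1)^2$, and set $b_g=a_g+(\frac1{7q},0)$. Theorem 6 applies with $\ell=1/(14q)$. ∎

## 7 Conclusion and Future Works

We characterized the DIC mechanisms for any number of facilities on the line, under the leftmost convention. For equal capacities $k\ge2$ and $n\ge(m+2)k$, we showed that no other network admits asymptotically optimal deterministic mechanisms in dominant strategies. Under ex post truthfulness, every network admits them as $(n-mk)/k$ grows.

Three questions remain open.

1. Our impossibility theorem allows the other agents' reports to be false. It does not settle absolute truthfulness in the exact sense of [1] for $m\ge2$ on networks.
2. The Cell mechanism needs the excess demand $n-mk$ to be a large multiple of $k$. The best ratio on general networks with smaller excess demand is unknown.
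3. Euclidean discs do not tile the plane, so our construction does not apply there. We do not know whether deterministic ex post truthful mechanisms can be asymptotically optimal in the Euclidean square.
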